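\documentclass[a4paper,10pt,preprint,3p]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,lmodern}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\begin{frontmatter}
\title{Discrete-time port-Hamiltonian systems:\\
Passivity and one-way coupling force the Runge-Kutta form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which general-purpose one-step integrators preserve the passivity of port-Hamiltonian systems with quadratic energy, when the supplied energy is computed by the same integrator. The integrator is assumed to be consistent, to conserve linear first integrals, to accept uncoupled products and appended quadratures, and to compute each subsystem independently of the states that it drives. No formula, series expansion, smoothness or affine equivariance is assumed. We prove that passivity on the linear resistor and on linear capacitors, with any storage function, holds if and only if the integrator is an algebraically stable Runge-Kutta method whose stages are indexed by a probability space. A discrete-time Dirac structure is thus a consequence of passivity. If a passive integrator inspects the vector field and its derivatives at no more than $s$ points per step, it is a classical Runge-Kutta method with at most $s$ stages, and order $2s$ singles out Gauss-Legendre collocation. If a passive integrator has an exact balance on linear capacitors and is passive on one scalar nonlinear capacitor, it is the exact flow.
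\end{abstract}

\begin{keyword}
Port-Hamiltonian systems, passivity, Dirac structures, Runge-Kutta methods, algebraic stability, symplectic methods.
\end{keyword}
\end{frontmatter}

\section{Introduction}

\emph{Geometric} integration asks which numerical methods inherit a given property of a differential equation \cite{HLW}. For port-Hamiltonian (PH) systems \cite{SJ}, the central property is \emph{passivity} \cite{Willems}: the stored energy grows by no more than what is supplied through the ports.

Kotyczka and Lef\`evre \cite{KL} define discrete-time PH systems by combining a discrete Dirac structure, obtained by collocation, with Runge-Kutta (RK) dynamics. Their Theorem~3 singles out Gauss-Legendre collocation by its exact balance for quadratic energies. The comparison in its proof is made among collocation methods. This leaves open whether the form of the definition is a choice or a necessity. Could a scheme of a quite different kind be passive, for example a multiderivative or exponential method, or one that combines its data nonlinearly? Could it be passive with a modified energy?

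The known criteria apply inside prescribed classes. For RK methods, dissipation of quadratic functions is governed by algebraic stability \cite{BB,Crouzeix,HS}, and their conservation by the symplecticity condition \cite{Cooper}. For B-series, conservation of quadratic invariants is characterized in \cite{CFM}, and B-series themselves are characterized by affine equivariance in \cite{MMMV}. McLachlan and Stern \cite{MS} show that an affine equivariant method which conserves quadratic invariants also reproduces quadratic balance laws. They point out in their Remark~2.15 that dissipation requires in addition nonnegative RK weights, and that they know no counterpart of this condition for general B-series methods. In the PH literature, the construction of \cite{KL} has been extended to descriptor systems \cite{MM}. Non-quadratic energies are treated with discrete gradients, which receive the energy as additional data \cite{CH,KS}.

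We prove that the RK form itself follows from passivity. We consider one-step methods that see only the vector field and satisfy the four conditions of Definition~\ref{def:int}. The main one is that no state is influenced numerically by states that it merely drives. The supplied energy is computed by the method itself. The results are the following.
\begin{itemize}
\item Passivity on the linear resistor and on linear capacitors, with arbitrary storage functions, characterizes the algebraically stable RK methods on a probability space (Theorem~\ref{thm:main}). For methods that depend continuously on the vector field, it suffices that closed PH systems with quadratic energy never gain energy (Theorem~\ref{thm:closed}).
\item A passive method that inspects the vector field near at most $s$ points is a classical RK method with at most $s$ stages. In particular, it can make no use of derivatives. A method that uses at most $s$ values of the vector field and has an exact balance for quadratic energies is a classical symplectic RK method (Theorem~\ref{thm:finite}).
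\item For passive methods with an exact balance, a mild condition on small steps implies that the RK operator is bounded. Small steps are then symplectic, and for such steps the uniform bound $s$ can be dropped (Theorem~\ref{thm:bounded}).
\item A passive method is the exact flow if it has an exact balance on linear capacitors and is passive on one scalar nonlinear capacitor. The same holds if it has order two and is passive on all scalar capacitors with strongly convex energy (Theorem~\ref{thm:nonlinear}).
\end{itemize}

Section~\ref{sec:setting} introduces the systems and the integrators. Section~\ref{sec:main} constructs the RK tableau and the discrete Dirac structure from the energy inequality. Section~\ref{sec:classes} treats finite sampling, exact balances and non-quadratic energies. Section~\ref{sec:examples} examines the assumptions, and Section~\ref{sec:concl} concludes.

Several ingredients come from earlier work. Integrating a balance law as an additional equation is the device of \cite{MS}, which is the closest predecessor of this paper. RK methods with an arbitrary set of stages go back to Butcher \cite{Butcher72}, and their compatibility with maps of networks is studied in \cite{DLS}. Our notion of finite sampling is a variant of Tupper's \cite{Tupper}. The quotient in Section~\ref{sec:main} is of Gelfand-Naimark-Segal type, and a similar use of positivity and finite rank appears for graph parameters in \cite{FLS}. To our knowledge, the derivation of stages, weights and stage equations from an energy inequality is new.

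\section{Finite-dimensional PH systems and integrators}
\label{sec:setting}

\subsection{The class of systems}

All systems are $C^\infty$ and defined on the whole space. We consider
\begin{subequations}
\label{eq:ph}
\begin{align}
\label{eq:pha}
\dot x &= (J(x)-R(x))\nabla H(x)+G(x)u,\\
y &= G^T(x)\nabla H(x)+D(x)u,
\end{align}
\end{subequations}
with $x\in\IR^n$, $n\ge0$, $J=-J^T$, and symmetric positive semidefinite $R$ and $D$. The power balance is
\begin{equation}
\label{eq:power}
\dot H=y^Tu-\nabla H^TR\nabla H-u^TDu\le y^Tu .
\end{equation}
The system is \emph{lossless} if $R=0$ and $D=0$. Its energy is \emph{quadratic} if, up to a constant, $H=\frac12(x-x^*)^TQ(x-x^*)$ with $Q=Q^T>0$.

Two elements serve as tests. The \emph{resistor} is the scalar system $y=u$ without state. A \emph{capacitor} is a system $\dot x=u$, $y=\nabla H(x)$. It is \emph{linear} if $H=\frac12x^TQx$ with $Q>0$, in any dimension.

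\subsection{Integrators}

A \emph{problem} is an equation $\dot z=f(z)$ on some $\IR^n$, $n\ge 0$, with an initial value $z^0$. A \emph{subsystem} is obtained by deleting components on which the remaining equations do not depend. To \emph{append a block} means to add an equation $\dot v=\phi(z,v)$ with some initial value. A scalar block $\dot w=g(z)$ is a \emph{meter} with integrand $g$.

\begin{dfn}[Integrator]
\label{def:int}
Fix $h>0$. An \emph{integrator} assigns a result $z^+\in\IR^n$ to each problem in a set of \emph{admissible} problems, subject to the following conditions.
\begin{enumerate}
\item[(I1)] \emph{Domain.} The empty problem is admissible, and so is the uncoupled product of two admissible problems. For some $\delta\ge0$, admissibility is kept when a block with $h\sup\|\partial_v\phi\|\le\delta$ is appended.
\item[(I2)] \emph{One-way coupling.} If a problem and a subsystem of it are both admissible, their common components receive the same result.
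\item[(I3)] \emph{Consistency.} For the scalar equations $\dot q=\eta$, $\dot w=q$ with constant $\eta$, one has $q^+=q^0+h\eta$ and $|w^+-w^0-hq^0|\le C|\eta|$, where $C$ is independent of $\eta,q^0,w^0$.
\item[(I4)] Linear first integrals are conserved.
\end{enumerate}
\end{dfn}

Norms of vectors and matrices are Euclidean. The value $\delta=0$, which only allows quadratures to be appended, is sufficient unless stated otherwise.

\begin{rmk}
The definition covers consistent RK, Taylor, multiderivative, Rosenbrock and exponential Rosenbrock methods. For an implicit formula, call a problem admissible if the solution branch starting at step size zero continues up to $h$ with nonsingular Jacobian. The definition also covers schemes that are not affine equivariant, such as $z^+=z^0+hf(Z)$ with components $Z_j=z^0_j+\frac12\sin(hf_j(z^0))$.
\end{rmk}

\subsection{Supplied energy and passivity}

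An \emph{experiment} with the system \eqref{eq:ph} starts from an admissible problem whose components are divided into $x$ and a possibly empty group $\xi$ of environment states. The states $x$ obey \eqref{eq:pha} with a smooth input $u=u(\xi,x)$. The meter
\begin{equation}
\dot w=y^Tu,\qquad w^0=0,
\end{equation}
is appended. Its result $w^+$ is the numerical \emph{supplied energy}.

\begin{dfn}[Passivity]
An integrator is \emph{passive on} the system \eqref{eq:ph} if there is a function $S:\IR^n\to\IR$ such that every experiment with this system gives
\begin{equation}
\label{eq:passive}
S(x^+)-S(x^0)\le w^+ .
\end{equation}
It has an \emph{exact balance} on the system if this holds with equality. A \emph{passive integrator} is one that is passive on the resistor and on all linear capacitors.
\end{dfn}

The storage function $S$ may depend on the system and on $h$. We require neither regularity nor a lower bound.

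\subsection{Runge-Kutta methods}

A \emph{classical} RK step has the form
\begin{equation}
\label{eq:classical}
Z_i=z^0+h\sum_{j=1}^s a_{ij}f(Z_j),\qquad z^+=z^0+h\sum_{i=1}^s b_if(Z_i).
\end{equation}
It is \emph{algebraically stable} if $b_i\ge0$ and the matrix $(b_ia_{ij}+b_ja_{ji}-b_ib_j)$ is positive semidefinite. It is \emph{symplectic} if this matrix vanishes.

\begin{dfn}[RK method on a probability space]
A \emph{tableau} consists of a probability space $(\Omega,\mu)$ with integral $\E$, a space $\cA\subset L^\infty(\mu)$, and a linear map $A:\cA\to\cA$. The space $\cA$ is dense in $L^2(\mu)$ and contains all smooth functions of finitely many of its elements. An integrator is an \emph{RK method} with this tableau if for every admissible problem there is $Z\in\cA^n$ with
\begin{equation}
\label{eq:rk}
Z=z^0+hAf(Z),\qquad z^+=z^0+h\,\E f(Z).
\end{equation}
Here $f$ acts pointwise and $A$ componentwise. The tableau is \emph{algebraically stable} if the form
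\begin{equation}
\label{eq:m}
m(p,q)=\E[p\,Aq+q\,Ap]-\E p\;\E q
\end{equation}
is positive semidefinite on $\cA$, and \emph{symplectic} if $m=0$.
\end{dfn}

For finite $\Omega$ we recover \eqref{eq:classical} with $b_i=\mu(\{i\})$. The exact flow corresponds to $\Omega=[0,1]$ and $(Ap)(\tau)=\int_0^\tau p$.

Let $V$ be a polynomial of degree at most two with Hessian $Q$, and put $F=f(Z)$. Substituting \eqref{eq:rk} on both sides verifies the standard identity
\begin{equation}
\label{eq:identity}
V(z^+)-V(z^0)=h\,\E[\nabla V(Z)^TF]-\frac{h^2}{2}\sum_{j,k=1}^nQ_{jk}\,m(F_j,F_k).
\end{equation}

\section{Discrete-time PH systems derived from passivity}
\label{sec:main}

An arbitrary integrator has no stages. We recover them from the readings of meters. The capacitors will provide the stage equations, and the resistor will provide the measure.

\subsection{A universal network}
\label{sec:network}

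We assemble all admissible problems into one infinite system. Level $0$ contains a separate copy of each admissible problem, regarded as one block. Level $k+1$ contains a new block for every finite set of variables of levels at most $k$, every right hand side $\phi$ driven by this set and allowed by (I1), and every initial value. We order the blocks totally, with lower levels first. Let $\cI$ be the set of all variables and $\zeta^0\in\IR^{\cI}$ the initial point.

A finite set $K\subset\cI$ is \emph{closed} if it is a union of blocks and contains the driving variables of each of them. By induction on the level, every finite set lies in a closed set. By (I1), every closed set defines an admissible problem. The union of two closed sets is closed, so by (I2) the result for a variable does not depend on the closed set in which it is computed. We obtain one result $\zeta^+\in\IR^{\cI}$.

Let $\cC$ be the algebra of smooth functions of finitely many variables, and let $\dot g\in\cC$ denote the derivative of $g\in\cC$ along the system. Let $\cL\subset\cC$ be the space of affine functions that vanish at $\zeta^0$. For every $g\in\cC$, the network contains a meter $w_g\in\cL$ with $\dot w_g=g$. Choose one and define
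\begin{equation}
\Lambda(g)=w_g(\zeta^+)/h .
\end{equation}
For $\ell\in\cL$, the function $\ell-w_{\dot\ell}$ is an affine first integral. Hence (I4) gives
\begin{equation}
\label{eq:update}
\ell(\zeta^+)=h\Lambda(\dot\ell),\qquad \ell\in\cL .
\end{equation}
Applied to linear combinations of meters, this shows that $\Lambda$ is linear. By (I2) and (I3), $\Lambda(1)=1$.

Finally, \emph{any} meter with integrand $g$ and initial value zero, appended to a closed set that contains the variables of $g$, reads $h\Lambda(g)$. Indeed, by (I2) we may enlarge the closed set until it contains $w_g$, and the difference of the two meters is then a linear first integral.

\subsection{Capacitors and the stage equations}

On $\cL$ we consider the symmetric bilinear form
\begin{equation}
\beta(\ell_1,\ell_2)=\Lambda(\ell_1\dot\ell_2+\ell_2\dot\ell_1)-h\Lambda(\dot\ell_1)\Lambda(\dot\ell_2).
\end{equation}

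\begin{lem}
\label{lem:beta}
If the integrator is passive on all linear capacitors, then $\beta$ is positive semidefinite. If it has an exact balance on them, then $\beta=0$.
\end{lem}

\begin{proof}
Fix $H=\frac12x^TQx$ and a storage function $S$. We first show that $S-H$ is constant. For $a,b\in\IR^n$, take the block $\dot x=\eta:=(b-a)/h$, $x^0=a$. By (I2) and (I3), $x^+=b$ and $|\Lambda(x_j)-a_j|\le C|\eta_j|/h$. Therefore
\[
S(b)-S(a)\le h\Lambda(x^TQ\eta)\le a^TQ(b-a)+C'|b-a|^2\le H(b)-H(a)+C'|b-a|^2,
\]
with $C'$ independent of $a$ and $b$. Divide the segment from $a$ to $b$ into $k$ equal parts, add the inequalities and let $k\to\infty$. This gives $S(b)-S(a)\le H(b)-H(a)$, and exchanging $a$ and $b$ gives equality.

Now let $\dot x=f(x)$ be the problem of a closed set. It is a capacitor with the feedback $u=f(x)$. Thus
\[
\tfrac12(x^+)^TQx^+-\tfrac12(x^0)^TQx^0\le h\Lambda(x^TQ\dot x)
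\]
for all $Q>0$. Both sides are linear in $Q$, so the inequality extends to $Q=vv^T$. For $\ell=v^T(x-x^0)$ it becomes, by \eqref{eq:update}, $\frac12h^2\Lambda(\dot\ell)^2\le h\Lambda(\ell\dot\ell)$. This is $\beta(\ell,\ell)\ge0$, and every $\ell\in\cL$ arises in this way. An exact balance gives equality.
\end{proof}

The functions that no meter can detect form the ideal
\begin{equation}
\cN=\{g\in\cC:\ \Lambda(g\tilde g)=0\text{ for all }\tilde g\in\cC\}.
\end{equation}
Put $\cA=\cC/\cN$ and write $[g]$ for the class of $g$. The functional $\Lambda$ is well defined on $\cA$. The key fact is that the time integral of an undetectable function is undetectable.

\begin{lem}
\label{lem:A}
If $\beta$ is positive semidefinite, there is a unique linear map $A:\cA\to\cA$ with
\begin{equation}
\label{eq:A}
[\ell]=hA[\dot\ell]\qquad\text{for all }\ell\in\cL .
\end{equation}
With $\Lambda$ in place of $\E$ in \eqref{eq:m}, one has $\beta(\ell_1,\ell_2)=h\,m([\dot\ell_1],[\dot\ell_2])$.
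\end{lem}

\begin{proof}
The linear map $\ell\mapsto[\dot\ell]$ is onto, because $\dot w_g=g$. It remains to show that $\dot\ell\in\cN$ implies $\ell\in\cN$. If $\dot\ell\in\cN$, then $\beta(\ell,\ell)=0$. The Cauchy-Schwarz inequality for $\beta$ then gives, for every $g\in\cC$,
\[
0=\beta(\ell,w_g)=\Lambda(\ell g)+\Lambda(w_g\dot\ell)-h\Lambda(\dot\ell)\Lambda(g)=\Lambda(\ell g).
\]
Hence $\ell\in\cN$. The last statement follows by substituting \eqref{eq:A} into $\beta$.
\end{proof}

Let $z$ be the copy in level $0$ of an admissible problem. For $\ell=z_j-z_j^0$, equations \eqref{eq:A} and \eqref{eq:update} read
\begin{equation}
\label{eq:abstract}
[z]=z^0+hA[f(z)],\qquad z^+=z^0+h\Lambda(f(z)).
\end{equation}

\subsection{The resistor and the weights}

\begin{lem}
\label{lem:mu}
If the integrator is passive on the resistor, there is a probability measure $\mu$ on $\Omega=\IR^{\cI}$ with $\Lambda(g)=\int g\,d\mu$ for all $g\in\cC$. Its finite-dimensional marginals $\mu_K$ have compact support.
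\end{lem}

\begin{proof}
The experiment with input $u=g$ gives $\Lambda(g^2)\ge0$. If $g\ge0$ and $\epsilon>0$, then $g+\epsilon$ is the square of an element of $\cC$. Hence $\Lambda(g)\ge0$.

For finite $K$, the restriction of $\Lambda$ to $C_c^\infty(\IR^K)$ is therefore a positive distribution, that is, a Radon measure $\mu_K$. Let $0\le\psi_r\le1$ be a compactly supported smooth function equal to one for $|z|\le r$. For any smooth $g$,
\[
|(1-\psi_r)g|\le r^{-2}|z|^2(1+g^2),
\]
so positivity gives $\Lambda(g)=\lim_{r\to\infty}\int\psi_rg\,d\mu_K$. Applying this to $1+g^2$ and using Fatou's lemma shows that $g$ is integrable. Thus $\Lambda(g)=\int g\,d\mu_K$. If the support of $\mu_K$ were unbounded, a locally finite sum of nonnegative bump functions, each with integral one, would be smooth and not integrable.

The $\mu_K$ are consistent probability measures, and Kolmogorov's extension theorem provides $\mu$.
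\end{proof}

\subsection{Characterization of passive integrators}

\begin{thm}[Passivity forces the RK form]
\label{thm:main}
For an integrator in the sense of Definition~\ref{def:int}, the following are equivalent.
\begin{enumerate}
\item[(i)] It is passive on the resistor and on all linear capacitors.
\item[(ii)] It is passive, with $S=H$, on every system \eqref{eq:ph} with quadratic energy.
\item[(iii)] $V(z^+)\le V(z^0)$ for every admissible problem and every convex polynomial $V$ of degree at most two with $\nabla V^Tf\le0$ everywhere.
\item[(iv)] It is an RK method with an algebraically stable tableau on a probability space.
\end{enumerate}
A passive integrator has an exact balance on all linear capacitors if and only if the tableau can be chosen symplectic. The balance is then exact on every lossless system \eqref{eq:ph} with quadratic energy.
\end{thm}

\begin{proof}
Assume (i). By Lemma~\ref{lem:mu}, $\cN$ consists of the functions in $\cC$ that vanish $\mu$-almost everywhere. So $\cA$ is the image of $\cC$ in $L^\infty(\mu)$, and $\Lambda=\E$. This space is closed under smooth functions and dense in $L^2(\mu)$. Moreover $[f(z)]=f([z])$, so that \eqref{eq:abstract} is \eqref{eq:rk} with $Z=[z]$. By Lemmas~\ref{lem:beta} and~\ref{lem:A}, $m$ is positive semidefinite, and $m=0$ if the balance is exact. This proves (iv).

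Identity \eqref{eq:identity} shows that (iv) implies (iii). By \eqref{eq:power}, the choice $V=H(x)-w$ shows that (iii) implies (ii), which contains (i). If $m=0$ and the system is lossless, \eqref{eq:identity} with the same $V$ gives equality in \eqref{eq:passive}.
\end{proof}

From now on, the tableau of a passive integrator is the one constructed in this proof.

\begin{rmk}
For the integrators of Definition~\ref{def:int}, this settles the point raised in \cite[Remark~2.15]{MS}. Suppose that all nonincreasing polynomials of degree at most two, convex or not, remain nonincreasing numerically. Then the integrator is passive with an exact balance, so it is a symplectic RK method on a probability space. The converse follows from \eqref{eq:identity}. Nonnegativity of the weights is thus already the general condition.
\end{rmk}

\subsection{Discrete-time Dirac structure}

Consider an experiment with a lossless system, computed by a passive integrator. Let $X$ be the stage function of $x$, and $U$ the input evaluated on the stages. With the effort $e=\nabla H(X)$ and a flow $\varphi$, equations \eqref{eq:rk} give
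\begin{equation}
\label{eq:dirac}
\begin{aligned}
-\varphi&=J(X)e+G(X)U, & Y&=G^T(X)e,\\
X&=x^0-hA\varphi, & x^+&=x^0-h\,\E\varphi, & w^+&=h\,\E[Y^TU].
\end{aligned}
\end{equation}
For fixed $X$, the map $(e,U)\mapsto(\varphi,Y)$ is bounded and skew-adjoint on vector-valued $L^2(\mu)$. Its graph is therefore a Dirac structure.

If $\mu$ has finitely many atoms, \eqref{eq:dirac} has the form of the discrete-time PH system in \cite[Theorem~1 and Definition~1]{KL}, with mass matrix $\operatorname{diag}(b_i)\otimes I_n$ and outputs $b_iY_i$. The coefficients need not come from collocation. A diagonal mass matrix, which is condition (C1) in \cite{KL}, is here a conclusion.

\subsection{Closed systems}

Call an integrator \emph{continuous} if the following holds for every family $f_\epsilon$ that is polynomial in $\epsilon$: when $(f_0,z^0)$ is admissible, so is $(f_\epsilon,z^0)$ for small $\epsilon>0$, and its result tends to that of $(f_0,z^0)$ as $\epsilon\to0$. For such integrators, passivity can be tested without any convention on the supplied energy.

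\begin{thm}
\label{thm:closed}
A continuous integrator is passive if and only if $H(x^+)\le H(x^0)$ for every admissible problem of the form \eqref{eq:pha} with quadratic energy and $u=0$.
\end{thm}

\begin{proof}
Necessity is part of Theorem~\ref{thm:main}(iii). Conversely, let $f$ and $V$ be as in (iii). Append a state $r$ with $r^0=0$, and put $\rho=1+\epsilon r$ and
\[
H_\epsilon=V(z)+r+\frac\epsilon2(|z|^2+r^2),\qquad
J=\rho\begin{bmatrix}0&f\\-f^T&0\end{bmatrix},\qquad
R=\begin{bmatrix}0&0\\0&-\nabla V^Tf\end{bmatrix}.
\]
For $\epsilon>0$ this is a PH system with quadratic energy. Its equations are $\dot z=\rho^2f(z)$ and $\dot r=-\epsilon\rho\,z^Tf(z)$. At $\epsilon=0$ they reduce to the given problem with the meter $\dot r=0$, whose result is $(z^+,0)$. Letting $\epsilon\to0$ in the inequality for $H_\epsilon$ gives $V(z^+)\le V(z^0)$.
\end{proof}

\section{Classes of schemes and analysis of the energy balance}
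\label{sec:classes}

\subsection{Finite sampling and Gauss-Legendre collocation}

\begin{dfn}
An integrator \emph{uses $s$ points} on an admissible problem $(f,z^0)$ if there is a set of at most $s$ points with the following property. For every smooth $\tilde f$ that vanishes near this set, $(f+\epsilon\tilde f,z^0)$ has the same result as $(f,z^0)$ for all sufficiently small $\epsilon>0$ for which it is admissible. It \emph{uses $s$ values} if this holds for every smooth $\tilde f$ that vanishes on the set.
\end{dfn}

The points may depend on the problem in any way, and may be defined implicitly. An integrator that uses $s$ points may evaluate any number of derivatives there.

\begin{thm}[Classical RK methods]
\label{thm:finite}
\leavevmode
\begin{enumerate}
\item[(a)] A passive integrator that uses $s$ points on every admissible problem is a classical algebraically stable RK method with at most $s$ stages and positive weights.
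\item[(b)] An integrator that has an exact balance on all linear capacitors and uses $s$ values on every admissible problem is a classical symplectic RK method with at most $s$ stages and nonzero weights.
\end{enumerate}
In both cases, every step satisfies \eqref{eq:classical} with the same coefficients.
\end{thm}

\begin{proof}
Append the meter $\dot w=0$ to a closed set $K$, and project the points used on this problem to $\IR^K$. Perturb the meter to $\dot w=\epsilon g$. Since it then reads $\epsilon h\Lambda(g)$, we obtain $\Lambda(g)=0$ whenever $g$ vanishes near the projected points in case (a), or at these points in case (b). Thus $\Lambda$ is given on $C^\infty(\IR^K)$ by a measure $\mu_K$ with at most $s$ atoms. In case (a) this follows from Lemma~\ref{lem:mu}, and the weights are positive. In case (b) it follows by linear algebra, and the weights may have either sign.

Choose a closed set $K_0$ for which the number $\sigma\le s$ of atoms is maximal. For closed sets $K'\supset K\supset K_0$, the measure $\mu_K$ is the projection of $\mu_{K'}$. Each atom of $\mu_K$ has at least one atom of $\mu_{K'}$ above it. By maximality, the projection is a bijection between the atoms, and it preserves their weights. Hence there are distinct $\omega_1,\dots,\omega_\sigma\in\IR^{\cI}$ and $b_i\ne0$ with
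\[
\Lambda(g)=\sum_{i=1}^\sigma b_i\,g(\omega_i),\qquad g\in\cC .
\]
Evaluation at these points maps $\cC$ onto $\IR^\sigma$ with kernel $\cN$. The operator $A$ of Lemma~\ref{lem:A} becomes a matrix $(a_{ij})$, and \eqref{eq:abstract} becomes \eqref{eq:classical}. The matrix of $m$ is $(b_ia_{ij}+b_ja_{ji}-b_ib_j)$. By Lemma~\ref{lem:beta}, it is positive semidefinite in case (a) and zero in case (b).
\end{proof}

In case (a) we have $a_{ii}\ge b_i/2>0$, so every stage is implicit.

If $\delta>0$, a step of small size $\tau$ for a compactly supported $f$ is defined by applying the integrator to $(\tau/h)f$. The integrator has \emph{order $p$} if the error of this step is $O(\tau^{p+1})$ for all such problems.

\begin{cor}
Let $\delta>0$. In both cases of Theorem~\ref{thm:finite} the order is at most $2s$. It equals $2s$ only for $s$-stage Gauss-Legendre collocation.
\end{cor}

\begin{proof}
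For compactly supported $f$ and small $\tau$, the stage equations have a unique solution. The order is therefore that of the tableau. An RK method with $\sigma$ stages has order at most $2\sigma$, with equality only for the Gauss-Legendre method \cite[Section~342]{Butcher}.
\end{proof}

\subsection{Exact balance and symplecticity}

Theorem~\ref{thm:main} gives no bound on $A$, and so does not assert that \eqref{eq:rk} has only one solution. For an exact balance, a bound follows from the existence of small steps. We assume:
\begin{enumerate}
\item[(I5)] $\delta>0$, and for $\lambda\in\IC$ with $h|\lambda|\le\delta$, the result for $\dot v=\lambda v+1$, $v^0=0$, on $\IC=\IR^2$ satisfies $|\lambda v^+|<2$.
\end{enumerate}
If $v^+$ is bounded near $\lambda=0$, the inequality can be arranged by decreasing $\delta$. Put $\alpha=\frac12+\frac1\delta$, and call a problem \emph{small} if $h\alpha\sup\|f'\|<1$. Small problems are admissible by (I1).

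\begin{thm}
\label{thm:bounded}
Let a passive integrator satisfy (I5) and have an exact balance on all linear capacitors.
\begin{enumerate}
\item[(a)] $A$ extends to an operator on $L^2(\mu)$ with $\|A\|\le\alpha$. For small problems, the stage equation in \eqref{eq:rk} has a unique solution in $L^2(\mu)^n$.
\item[(b)] For small problems, $z^0\mapsto z^+$ is differentiable. It is symplectic if $f$ is a canonical Hamiltonian vector field.
\item[(c)] If the integrator uses finitely many points on each admissible problem, with no uniform bound assumed, then on small problems it coincides with one classical symplectic RK method with positive weights.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Put $Bp=Ap-\frac12\E p$. Since $m=0$, the operator $B$ is skew-symmetric. Let $p=[g]$ belong to the complexification $\cA_{\IC}$, and let $\kappa=h\lambda$ with $|\kappa|\le\delta$. The network contains the block $\dot v=\lambda v+g$, $v^0=0$. By \eqref{eq:A}, the class $F=[\dot v]$ satisfies $F=\kappa AF+p$, that is,
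\[
(I-\kappa B)F=p+\tfrac\kappa2\,\E F .
\]
For $g=1$ the right hand side is the constant $1+\lambda v^+/2$, which is not zero. So the range of $I-\kappa B$ contains the constants, and hence every $p\in\cA_{\IC}$.

Consequently, the symmetric operator $T=iB$ satisfies $(T-t)\cA_{\IC}=\cA_{\IC}$ for all complex $t$ with $|t|\ge1/\delta$. The choices $t=\pm i/\delta$ show that $T$ is essentially self-adjoint. Let $\nu$ be the spectral measure of $p\in\cA$. For real $t$ with $|t|\ge1/\delta$, write $p=(T-t)q$. Then
\[
\nu([t-\epsilon,t+\epsilon])\le\epsilon^2\|q\|^2 .
\]
The distribution function of $\nu$ thus has derivative zero at every such $t$, and $\nu$ is supported in $[-1/\delta,1/\delta]$.\footnote{This is an elementary case of Putnam's theorem on ranges of normal operators \cite{Putnam}.} Hence $\|Bp\|\le\|p\|/\delta$ and $\|A\|\le\alpha$. For a small problem, the stage equation is a contraction in $L^2(\mu)^n$.

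(b) Let $Z$ and $\tilde Z$ belong to the initial values $z^0$ and $\tilde z^0$. Then
\[
\tilde Z-Z=(I-hAM)^{-1}(\tilde z^0-z^0),\qquad M=\int_0^1f'(Z+\theta(\tilde Z-Z))\,d\theta .
\]
As $\tilde z^0\to z^0$, the multiplier $M$ tends to $f'(Z)$ boundedly and in measure, hence strongly on $L^2$. The Neumann series of the inverse then converges strongly as well. So the step is differentiable, and its variations satisfy \eqref{eq:rk} with $f$ replaced by multiplication with $f'(Z)$.

Let $\omega$ be the symplectic form, and let $Z_a,Z_b$ be the stage variations for initial variations $a,b$. Since $m=0$, the computation behind \eqref{eq:identity} gives
\[
\omega(a^+,b^+)-\omega(a,b)=h\,\E\big[\omega(f'(Z)Z_a,Z_b)+\omega(Z_a,f'(Z)Z_b)\big].
\]
The integrand vanishes for Hamiltonian $f$.

(c) Consider the Fr\'echet space of smooth $f:\IR\to\IR$ that are bounded with all derivatives. Let $\cU$ be the open convex subset on which $h\alpha\|f'\|_\infty<\frac12$. For $f\in\cU$, let $Z_f$ be the stage function with initial value zero. The stage equation gives
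\begin{equation}
\label{eq:lip}
\|Z_f-Z_g\|_{L^2}\le2h\alpha\|f-g\|_\infty .
\end{equation}
By the first paragraph of the proof of Theorem~\ref{thm:finite}, each $Z_f$ takes finitely many values, up to null sets. The set $\cU_N$ on which it takes at most $N$ values is closed in $\cU$. By Baire's theorem, there is a least $N$ for which $\cU_N$ has interior points. So $Z_f$ takes exactly $N$ values for all $f$ near some $f_0$.

Choose intervals $\Theta_1,\dots,\Theta_N$, centered at the values of $Z_{f_0}$, with mutual distances at least $d>0$. For $f$ in a small convex neighborhood of $f_0$, the function $Z_f$ takes one value in each $\Theta_i$ and no other value. The sets $\Omega_i(f)=\{Z_f\in\Theta_i\}$ satisfy
\[
d^2\,\mu\big(\Omega_i(f)\,\triangle\,\Omega_i(g)\big)\le\|Z_f-Z_g\|_{L^2}^2 .
\]
Divide the segment from $f_0$ to $f$ into $k$ equal parts. By \eqref{eq:lip}, we get $\mu(\Omega_i(f)\triangle\Omega_i(f_0))=O(1/k)$. The sets $\Omega_i$ therefore do not depend on $f$. Let $\cB\subset\cA$ be the $N$-dimensional algebra of functions that are constant on each of them.

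We claim that $\cB'=\{p\in\cB:Ap\in\cB\}$ equals $\cB$. It contains $f(Z_f)$ for all $f$ near $f_0$. Let $q\in\cB$ be orthogonal to $\cB'$. Choose $\gamma\in C_c^\infty(\IR)$ that equals on $\Theta_i$ the value of $q$ on $\Omega_i$, and take $f=f_0+\epsilon\gamma$ with small $\epsilon>0$. Then $p=f(Z_f)-f_0(Z_{f_0})$ lies in $\cB'$, and $Z_f-Z_{f_0}=hAp$. Hence
\[
\|p\|^2+\epsilon^2\|q\|^2=\|p-\epsilon q\|^2=\|f_0(Z_f)-f_0(Z_{f_0})\|^2\le\tfrac14\|p\|^2 ,
\]
so $q=0$. Thus $A\cB\subset\cB$. For any small problem, the fixed point iteration started at $z^0$ stays in $\cB^n$. Its limit is the unique stage function. The restriction of $A$ to $\cB$, with $b_i=\mu(\Omega_i)$, is the required tableau.
\end{proof}

\subsection{Non-quadratic energies}

No classical RK method has an exact balance for all energies \cite[Proposition~III.6]{CH}. Related obstructions are known for cubic invariants of B-series \cite{CM,IQT} and for contractivity in arbitrary norms \cite{Spijker}. The next theorem assumes only an inequality for the nonlinear elements, with an arbitrary storage function.

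\begin{thm}
\label{thm:nonlinear}
Let a passive integrator satisfy one of the following conditions.
\begin{enumerate}
\item[(a)] It has an exact balance on all linear capacitors, and it is passive on one scalar capacitor with $H'''\not\equiv0$.
\item[(b)] It solves $\dot q=1$, $\dot w=q$, $q^0=w^0=0$ exactly (the condition for order two), and it is passive on all scalar capacitors with strongly convex energy.
\end{enumerate}
Then $z^+=z(h)$ for every admissible problem whose solution $z(t)$ exists on $[0,h]$.
\end{thm}

\begin{proof}
For smooth $H:\IR\to\IR$, $a\in\IR$ and $p\in\cA$, define
\[
\Delta_H(a,p)=\E[H'(a+Ap)\,p]-H(a+\E p)+H(a).
\]
If $p=[g]$, the network variable $\dot x=g/h$, $x^0=a$ has class $a+Ap$ and result $a+\E p$. Passivity on the capacitor with energy $H$ thus gives
\[
S(a+\E p)-S(a)\le\E[H'(a+Ap)\,p].
\]
For constant $p=\epsilon$, the right hand side is $H(a+\epsilon)-H(a)+O(\epsilon^2)$, locally uniformly in $a$. As in Lemma~\ref{lem:beta}, $S-H$ is constant. Hence $\Delta_H\ge0$.

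Put $c=A1$. We show that in both cases
\begin{equation}
\label{eq:convex}
\E c=\tfrac12,\qquad \Delta_H\ge0\ \text{ for all smooth convex }H .
\end{equation}
In case (b) the first statement is $w^+=h^2/2$. The second follows by adding $\epsilon x^2$ to $H$ and letting $\epsilon\to0$.

In case (a), $m=0$ gives $\E c=\frac12$ and
\[
\Delta_H(a,\epsilon p)=\tfrac16\epsilon^3H'''(a)\big(3\,\E[p(Ap)^2]-(\E p)^3\big)+O(\epsilon^4).
\]
Since $\epsilon$ can have either sign, the bracket vanishes. Write $v=p\,Aq+q\,Ap$. Polarization gives
\[
\E[r\,Ap\,Aq+v\,Ar]=\E p\;\E q\;\E r,\qquad p,q,r\in\cA .
\]
By $m=0$, we have $\E v=\E p\,\E q$ and $\E[v\,Ar]=\E v\,\E r-\E[r\,Av]$. As $r$ is arbitrary, we obtain the Rota-Baxter identity $Av=Ap\,Aq$. Induction on $k$ now shows that $q_k=k(Ap)^{k-1}p$ satisfies $Aq_k=(Ap)^k$ and $\E q_k=(\E p)^k$; indeed, $q_{k+1}=p\,Aq_k+q_k\,Ap$. So $\Delta_H=0$ for all polynomials. Since $p$ and $Ap$ are bounded, $C^1$ approximation on compact intervals extends this to all smooth $H$. This proves \eqref{eq:convex}.

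Next, $\Delta_{x^2}(0,1)=2\E c-1=0$. For $H\in C_c^\infty(\IR)$, both $Cx^2+H$ and $Cx^2-H$ are convex if $C$ is large. Hence $\Delta_H(0,1)=0$, and this extends to all smooth $H$ because $c$ is bounded. In other words, $\E H'(c)=H(1)-H(0)$, and $c$ is uniformly distributed on $[0,1]$.

For convex $H$, the function $\epsilon\mapsto\Delta_H(0,1+\epsilon p)$ has a minimum at zero. Its first two derivatives give
\begin{align}
\label{eq:first}
\E[H''(c)\,Ap+H'(c)\,p]&=H'(1)\,\E p,\\
\label{eq:second}
\E[H'''(c)(Ap)^2+2H''(c)\,p\,Ap]&\ge H''(1)(\E p)^2 .
\end{align}
By linearity, \eqref{eq:first} holds for all smooth $H$. Take $H'=\gamma$ with $\gamma(0)=0$, and put $q=\gamma'(c)$, so that $\E q=\gamma(1)$. Then \eqref{eq:first} states that
\[
m(q,p)=\E[p\,(Aq-\gamma(c))] .
\]
For $p=q$, equation \eqref{eq:first} gives $\E[q\,Aq]=\frac12\gamma(1)^2$, which is $m(q,q)=0$. Since $m$ is positive semidefinite, $m(q,p)=0$ for all $p$. Therefore $A(\gamma'(c))=\gamma(c)$.

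Apply this to the components of $\gamma(\tau)=z(h\tau)-z^0$, extended smoothly outside $[0,1]$. The function $\bar Z=z(hc)$ then satisfies \eqref{eq:rk} with result $z(h)$. Let $Z$ be the stage function of the integrator, and put $p=h(f(Z)-f(\bar Z))$. Then $Ap=Z-\bar Z$. Since $Z$ and $\bar Z$ are bounded, $|p|\le L|Ap|$ pointwise for some constant $L$. Summing \eqref{eq:second} over the components, with $H''(x)=e^{-2Lx}$, gives
\[
e^{-2L}|\E p|^2\le\E\big[e^{-2Lc}\big(2p^TAp-2L|Ap|^2\big)\big]\le0 .
\]
Hence $z^+-z(h)=\E p=0$.
\end{proof}

\begin{rmk}
In particular, Gauss-Legendre collocation is not passive on any scalar capacitor with $H'''\not\equiv0$, whatever the number of stages, the step size and the storage function.
\end{rmk}

\section{Examples and the role of the assumptions}
\label{sec:examples}

\subsection{Elementary examples}

The explicit Euler method is passive on the resistor and not on linear capacitors. The implicit Euler method is passive on the resistor and on all capacitors with convex energy, so the order condition in Theorem~\ref{thm:nonlinear}(b) is needed. The exact flow shows that infinitely many stages must be allowed in Theorem~\ref{thm:main}.

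An exact balance alone does not force the RK form. Consider the scheme
\begin{equation}
Z=\tfrac12(z^0+z^+)-hf(Z),\qquad z^+-z^0=hf(Z)+hf'(Z)(z^+-z^0).
\end{equation}
A meter with integrand $g$ reads $hg(Z)+hg'(Z)(z^+-z^0)$. Let $g=\nabla V^Tf$, where $V$ is quadratic with Hessian $Q$. The reading is then
\[
\big(\nabla V(Z)+hQf(Z)\big)^T(z^+-z^0)=\nabla V\big(\tfrac12(z^0+z^+)\big)^T(z^+-z^0)=V(z^+)-V(z^0).
\]
The balance is exact, and the scheme uses one point. But its readings depend on $g'$, so they are not given by a measure. Thus the resistor cannot be omitted in Theorem~\ref{thm:main}, and ``values'' cannot be replaced by ``points'' in Theorem~\ref{thm:finite}(b).

Schemes that receive more than the vector field lie outside Definition~\ref{def:int}. These include discrete gradient methods \cite{CH,KS}, the linearly implicit schemes of \cite{SMB}, and the Lobatto pairs in \cite{KL}, which need a partition of the state.

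\subsection{Steps without the condition on one-way coupling}

Without (I2), a scheme could select a different algebraically stable tableau for each problem. For a step that is certified by finitely many samples with independent slopes, this is the only additional freedom. The following statement uses none of (I1)--(I4).

\begin{thm}
Let $f$ be smooth, and let $z^0,z^+,Z_1,\dots,Z_s\in\IR^n$ be such that the vectors $F_i=f(Z_i)$ are linearly independent. Assume that $H(z^+)\le H(z^0)$ for every system \eqref{eq:pha} with quadratic energy and $u=0$ whose vector field equals $f$ near $Z_1,\dots,Z_s$. Then, after some of the points are deleted, \eqref{eq:classical} holds with algebraically stable coefficients and positive weights, whose sum need not be one.
\end{thm}

\begin{proof}
Let $H$ be a quadratic energy, put $e=\nabla H$, and suppose $e(Z_i)^TF_i<0$ for all $i$. Take a smooth $\chi\ge0$ that equals one near the $Z_i$ and has compact support in $\{e^Tf<0\}$. The matrices
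\[
J=\chi\,\frac{fe^T-ef^T}{|e|^2},\qquad R=-\chi\,\frac{e^Tf}{|e|^2}\,I
\]
define a PH system with vector field $\chi f$. Hence $H(z^+)\le H(z^0)$. As $H$ ranges over all quadratic energies, the vectors
\[
\big(\nabla H(Z_1)^TF_1,\ \dots,\ \nabla H(Z_s)^TF_s,\ H(z^0)-H(z^+)\big)
\]
therefore form a convex cone that misses the open negative orthant. Separation gives $b_0,\dots,b_s\ge0$, not all zero, with
\[
b_0\big(H(z^+)-H(z^0)\big)\le h\sum_{i=1}^sb_i\nabla H(Z_i)^TF_i .
\]
By passing to limits, this holds for all convex polynomials of degree at most two. Linear $H$ gives $b_0(z^+-z^0)=h\sum b_iF_i$. By independence $b_0>0$, and we normalize $b_0=1$. Delete the points with $b_i=0$.

For $H=\frac12(v^T(z-z^0))^2$, the inequality states that the quadratic form
\[
2\sum_i b_i\,v^T(Z_i-z^0)\;v^TF_i-h\Big(\sum_i b_i\,v^TF_i\Big)^2
\]
is positive semidefinite. It vanishes if $v$ is orthogonal to the remaining $F_i$. Its gradient then vanishes too, so $\sum_i b_i\,v^T(Z_i-z^0)\,F_i=0$, and $v^T(Z_i-z^0)=0$ for all $i$. Hence $Z_i-z^0=h\sum_ja_{ij}F_j$ for some $a_{ij}$. The form now equals
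\[
h\sum_{i,j}(b_ia_{ij}+b_ja_{ji}-b_ib_j)(v^TF_i)(v^TF_j),
\]
and the numbers $v^TF_i$ can be prescribed freely.
\end{proof}

\section{Conclusions}
\label{sec:concl}

For integrators that satisfy Definition~\ref{def:int}, the structure of the discrete-time PH systems in \cite{KL} is a consequence of passivity. The linear capacitors force linear stage equations, the resistor forces positive weights, and a bound on the number of sampled points forces a classical tableau. Among passive integrators, an exact balance corresponds to a symplectic tableau. Under such a balance, passivity extends to a scalar nonlinear capacitor only for the exact flow. Other schemes with these two properties must therefore leave the present framework, for instance by using $H$ as data or by measuring the supplied energy differently.

We have not classified the schemes that receive $J$, $R$, $G$ and $H$ separately. A second open question concerns methods with memory, where the storage function may depend on past states and where general linear methods are the natural candidates.

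\end{document}
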